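# The Value of a Mediator in Large Games of Competition for Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In Abraham's Competition for Risk game, each of $n$ players picks a probability of failure, a failure costs $P>0$, and the boldest survivor wins a reward of 1. We study this game with independent failures and no market frictions. Every Nash equilibrium has total payoff at most $n((n-1)P)^{1-n}$. We show that correlated equilibria escape this collapse, and we measure by how much.

For fixed $P$ and $n\to\infty$, the best total payoff of an exact correlated equilibrium is within a universal constant factor of $P\ln(1+2/P)$. It is also asymptotically at most $3-e\approx0.2817$, and this constant is sharp as $P\to\infty$. If instead $P\to0$ as $n\to\infty$, every correlated equilibrium has total payoff $\max(0,1-nP)+o(1)$. This proves a sharp form of a threshold that Abraham observed numerically. Finally, in the symmetric complete-information all-pay auction, the largest share of the prize that bidders keep in a correlated equilibrium tends to $3-e$ as their number grows.

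## 1. Introduction

A firm can attract customers by accepting a greater chance of ruin. When many firms do so, the cost of their failures can consume the whole reward for which they compete. We ask how much of that reward can be saved by a mediator who gives private advice but cannot enforce it or make payments.

Abraham (2023) models this competition as the Competition for Risk (CfR) game and reports two numerical observations. First, in two-player discretizations, the correlated equilibrium is unique, or at least the best one is a Nash equilibrium. Second, with $n$ players and penalty $P=n^{-a}$, the efficiency of the symmetric Nash equilibrium appears to tend to 1 for $a>1$ and to 0 for $0\le a\le1$. Together, these suggest that a crowded market wastes its reward and that advice cannot help.

We determine how far this conclusion extends in the frictionless game with independent failures. It holds when the penalty tends to zero as the market grows: all correlated equilibria then have the same asymptotic efficiency, and the observed threshold is correct.

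It fails for every fixed penalty. Nash efficiency then decays faster than exponentially in $n$, while a mediator retains a share of the reward that does not vanish. We find the order of this share for every penalty, and its exact limit $3-e$ for large penalties. At $P=1$, the standard setting of Abraham's experiments, the share exceeds 8% for all sufficiently large $n$.

Our upper bounds come from rewriting risks as bids. For the lower bounds, the mediator invites a few players to take substantial risks and leaves them unsure how many rivals they face. The main difficulty concerns everyone else. These players cannot all be told to take no risk, because the invited players may all fail. We handle this with a general construction that turns a rule for the invited players into an exact equilibrium of the whole game.

## 2. The model of competition for risk

### 2.1. Description

Each of $n\ge2$ players chooses a risk $r_i\in[0,1]$. Given these choices, the players fail independently with probabilities $r_i$. A player who fails pays $P>0$, and the survivor with the highest risk receives 1. A tied reward may be shared equally or withheld. Our results hold under either rule.

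A *correlated equilibrium* (Aumann, 1974) is a distribution of privately recommended risks such that no player gains by applying a measurable function to their recommendation. Its *efficiency* $E$ is the sum of the expected payoffs. Without incentive constraints, the supremum of this sum is 1. We write $E^*(n,P)$ for its supremum over correlated equilibria.

### 2.2. Equivalence to a bidding game

Risk 1 is strictly dominated by risk 0, so we discard it. We describe every other risk $r$ by its *bid* $x=Pr/(1-r)$. A bid $x$ fails and survives with probabilities
$$r(x)=\frac{x}{P+x},\qquad s(x)=\frac{P}{P+x}.$$
Since $Pr(x)=s(x)x$, the expected total penalty equals the expected sum of the surviving bids.

A player's *belief* $G(t)$ is the probability that no opponent survives with a bid strictly above $t$. Bidding $t$ pays at most
$$U(t)=s(t)\,(G(t)-t),$$
with equality in the absence of ties. The level curves of this payoff are straight lines:
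$$U(t)\le v\iff G(t)\le L_v(t),\qquad L_v(t):=v+\Big(1+\frac vP\Big)t. \tag{1}$$

**Lemma 2.1.** *In a correlated equilibrium, let $G_x$ and $v_x$ be the belief and expected payoff of a given player who is told to bid $x$. For almost every $x$,*
$$G_x(t)\le L_{v_x}(t)\ \text{ for all }t\ge0,\quad\text{with equality at }t=x. \tag{2}$$
*Moreover $v_x\ge0$, $x\le1$, and the highest surviving bid is tied with probability zero. Conversely, a distribution with almost surely distinct bids that satisfies (2) is a correlated equilibrium.*

*Proof.* For almost every $x$, no rational bid $t'$ pays more than $v_x$. A bid $t'>t$ pays at least $s(t')(G_x(t)-t')$. Letting $t'\downarrow t$ gives $U(t)\le v_x$ for every $t$.

On the other hand, $U(x)-v_x$ is at least half the probability that the player ties for the highest surviving bid. So that probability is zero and $U(x)=v_x$. Next, $v_x\ge U(0)\ge0$, which forces $x\le G_x(x)\le1$. The converse follows from (1). ∎

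### 2.3. Nash equilibrium

The next bound covers asymmetric equilibria too. Its first step is a familiar argument for all-pay auctions (see Baye et al., 1996).

**Proposition 2.2.** *Every Nash equilibrium has $E\le n\,((n-1)P)^{1-n}$.*

*Proof.* Let $u_j$ be the payoff of player $j$ and $\bar r_j$ their mean risk. Let $1-q_j(t)$ be the probability that $j$ survives with a bid above $t$. The function
$$U_i(t)=s(t)\Big(\prod_{j\ne i}q_j(t)-t\Big)$$
is upper semicontinuous. By Lemma 2.1, it is at most $u_i$ everywhere and equals $u_i$ on the support of player $i$.

At the top $h$ of that support, $q_i(h)=1$, so $u_j\ge U_j(h)\ge U_i(h)=u_i$. Hence all payoffs are equal.

Let $t_0$ be the lowest point of all the supports. At most one player has an atom there, since two atoms would tie for the highest surviving bid with positive probability. Let $i$ be that player if there is one, and otherwise any player whose support contains $t_0$. Then $u_i=U_i(t_0)\le\prod_{j\ne i}\bar r_j$. Since $E\ge0$, we have $P\sum_j\bar r_j\le1$. The AM–GM inequality finishes the proof. ∎

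## 3. Correlated equilibria with many players

### 3.1. Asymptotic behavior

Define
$$\Phi(P)=\frac P2\ln\Big(1+\frac2P\Big).$$

**Theorem 3.1.** *For every fixed $P>0$,*
$$\frac{\Phi(P)}{900}\le\liminf_{n\to\infty}E^*(n,P)\le\limsup_{n\to\infty}E^*(n,P)\le\min\{\Phi(P),\,3-e\}.$$
*For every fixed $P\ge1$, we also have*
$$\liminf_{n\to\infty}E^*(n,P)\ge3-e-\frac3P.$$

Thus $3-e$ is the smallest asymptotic ceiling valid for all fixed penalties. For small penalties, the attainable efficiency has order $P\ln(1/P)$. We prove the upper bounds now and the lower bounds in Section 4.

### 3.2. Upper bounds on efficiency

**Theorem 3.2.** *For all $n\ge2$ and $P>0$, every correlated equilibrium satisfies*
$$E\le3-e+\frac{e-1+1/P}{n} \tag{3}$$
*and*
$$E\le\Phi(P)+\frac{E}{E+nP}+\frac{\ln(en)}n. \tag{4}$$

*Proof.* Let $N(t)$ count the survivors with bids above $t$, and put $w=E/n$. Some player earns at most $w$. That player could always bid just above $t$, so
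$$\Pr[N(t)=0]\le L_w(t). \tag{5}$$

*Proof of (3).* Define
$$C(t)=\mathbb E\sum_{i\text{ survives}}(x_i-t)_+=\int_t^1\mathbb E N(y)\,dy.$$
Then $C(0)$ is the expected total penalty, so $E\le1-C(0)$.

For $t<x$, condition (2) gives $G_x(x)-G_x(t)\ge x-t$. Multiply by $s(x)$, integrate over recommendations $x>t$, and sum over players. The right side becomes $C(t)$. On the left, player $i$ contributes the probability that $i$ survives and the highest other surviving bid lies in $(t,x_i]$. These events imply $N(t)\ge2$, and by Lemma 2.1 they are disjoint up to null sets. Therefore $\Pr[N(t)\ge2]\ge C(t)$.

Combining this with (5), for almost every $t\in[0,1]$,
$$-C'(t)=\mathbb EN(t)\ge\Pr[N(t)\ge1]+\Pr[N(t)\ge2]\ge1-L_w(t)+C(t).$$
Multiply by $e^t$ and integrate, using $C(1)=0$:
$$C(0)\ge\int_0^1e^t(1-L_w(t))\,dt=e-2-w\Big(e-1+\frac1P\Big).$$
Since $w\le1/n$, this gives (3).

*Proof of (4).* We have $\Pr[N(t)=0]=\mathbb E\prod_{x_i>t}r(x_i)$. Jensen's inequality and (5) give
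$$\Lambda(t):=\mathbb E\sum_{x_i>t}\ln\frac1{r(x_i)}\ge\ln\frac1{L_w(t)}.$$
The function $\psi(t)=Pr(t)/\ln(1/r(t))$ is increasing. Taking $y=P/t$ in the inequalities $\frac y{1+y}\le\ln(1+y)\le\frac{y(2+y)}{2(1+y)}$ shows that
$$t-\frac{Pt}{2t+P}\le\psi(t)\le t.$$

Put $\kappa=1+w/P$ and $h=(1-w)/\kappa$, so that $L_w(h)=1$. By Fubini's theorem and integration by parts,
$$C(0)=\int_0^1\Lambda\,d\psi\ge\int_0^h\ln\frac1{L_w}\,d\psi=\int_0^h\frac{\kappa\,\psi(t)}{L_w(t)}\,dt.$$
Since $\kappa t/L_w(t)=1-w/L_w(t)\le1$, it follows that
$$C(0)\ge\int_0^h\Big(1-\frac w{L_w(t)}\Big)dt-\int_0^1\frac{P\,dt}{2t+P}=\frac{1-w\ln(e/w)}\kappa-\Phi(P).$$
Here $w\ln(e/w)$ is read as 0 when $w=0$, and it is at most $\ln(en)/n$. As $1-1/\kappa=E/(E+nP)$, we obtain (4). ∎

### 3.3. Vanishing penalties

**Corollary 3.3.** *If $n\to\infty$ and $P=P_n\to0$, then uniformly over correlated equilibria,*
$$E=\max(0,1-nP)+o(1).$$

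*Proof.* By (5), all players fail with probability at most $1/n$. Otherwise the reward is almost surely paid, and penalties total at most $nP$. So $E\ge\max(0,1-nP-1/n)$.

Put $\varepsilon=\Phi(P)+\ln(en)/n$, which tends to 0. If $E>\sqrt\varepsilon$, dividing (4) by $E$ gives $E+nP\le1/(1-\sqrt\varepsilon)$. This proves the upper bound. ∎

For $P=n^{-a}$ with $a>0$, this proves Abraham's observation and extends it to every correlated equilibrium. At $a=0$, the observation holds for Nash equilibria by Proposition 2.2, but Theorem 3.1 shows that it does not extend to correlated equilibria.

## 4. Constructing correlated equilibria

### 4.1. Schemes

We first describe only the invited players. Let $X$ be a random finite set of bids, handed to distinct players chosen uniformly at random. We call these players *members*. Put
$$G_X(t)=\prod_{y\in X,\ y>t}r(y),\qquad G(t)=\mathbb E\,G_X(t).$$
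A member who receives $x$ has belief $G_x(t)$, the conditional expectation of $G_{X\setminus\{x\}}(t)$. Formally, we condition on $x$ under the measure $\mathbb E\sum_{x\in X}\delta_{(x,X)}$, which does not depend on $n$. The member's payoff is $v_x=s(x)(G_x(x)-x)$.

**Definition 4.1.** A *scheme* for penalty $P$ with *floor* $\ell\in(0,1)$ is a random set $X\subset(\ell,1]$ of bounded size such that:

- **(S1)** $G_x\le L_{v_x}$ on $[\ell,\infty)$ for almost every $x$;
- **(S2)** $G(t)\le t$ on $[\ell,1]$, and $G(\ell)=\ell$;
- **(S3)** $\Pr[X=\emptyset]>0$.

Its *value* is $\omega=\mathbb E\sum_{x\in X}v_x$.

Condition (S1) says that members do not gain by moving to another bid at or above the floor. Condition (S2) says that an outsider cannot profit there. Taking $t=1$ in (S1) gives $v_x\ge0$, and hence
$$\frac t\ell\,L_{v_x}(\ell)\le L_{v_x}(t)\qquad(0\le t\le\ell). \tag{6}$$

**Theorem 4.2.** *If a scheme for penalty $P$ has value $\omega$, then $E^*(n,P)\ge\omega$ for all sufficiently large $n$.*

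*Proof.* See Appendix A. ∎

### 4.2. Building blocks

**Lemma 4.3.** *Let $0\le\rho<1$, and let $T:[\rho,1]\to[0,\infty)$ be continuous and strictly increasing, with $\int_\rho^1T\le P\rho$. There is an atomless measure on $(T(\rho),T(1))$, of mass $\int_\rho^1(1+T/P)\le1$, with the following property. A candidate who draws a bid from it, and is left out with the remaining probability, survives with a bid above $T(q)$ with probability $1-q$.*

*If $\int_\rho^1T=P\rho$, the candidate is never left out and fails with probability $\rho$.*

*Proof.* Take the image under $T$ of the measure $(1+T(q)/P)\,dq=dq/s(T(q))$. ∎

Fix a floor $\ell$ and an integer $k\ge2$ with $kP\ell\ge1$. For $\tau\in(\ell,1]$, define
$$\kappa_\tau=\frac{P+1}{P+\tau},\qquad v(\tau)=\frac{P(1-\tau)}{P+\tau},\qquad\lambda_\tau(t)=L_{v(\tau)}(t)=\kappa_\tau(P+t)-P.$$
Note that $\lambda_\tau(\tau)=1$. Apply Lemma 4.3 with $T(q)=\lambda_\tau^{-1}(q^{k-1})$ and $\rho=\lambda_\tau(\ell)^{1/(k-1)}$. This is allowed because $T(q)\le q^{k-1}$ and $\rho\ge\ell$, so $\int_\rho^1T\le1/k\le P\rho$.

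The *block* $(k,\tau)$ is the set of bids drawn by $k$ independent such candidates. On $[\ell,\infty)$ it satisfies
$$G_x=\min(1,\lambda_\tau),\qquad G=\min(1,\lambda_\tau)^{k/(k-1)}. \tag{7}$$
So a block satisfies (S1), and each member earns $v(\tau)$.

Mixtures of blocks also satisfy (S1), since a bid that is optimal under several beliefs is optimal under their average. Changing the weight of the empty set and renormalizing leaves members' beliefs unchanged. It remains to choose weights that give (S2) and (S3).

### 4.3. Large penalties

**Proposition 4.4.** *For $P\ge1$, there is a scheme with floor $\ell=1/(P+1)$ and value*
$$\omega_P=\int_\ell^1\big(1-t\,m(t)\big)\,dt\ \ge\ 3-e-\frac3P,\qquad\text{where } m(t)=\frac{(P+1)\kappa_t^P-1}{P}.$$

*Proof.* Since $2P\ell\ge1$, the blocks $(2,\tau)$ exist. Give weight $\frac12$ to $\tau=1$ and density $\frac12\kappa_\tau^P$ to $\tau\in(\ell,1)$. Discard the empty sets, and do not normalize.

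In block $(2,\tau)$, surviving bids have total density $2\kappa_\tau$ on $(\ell,\tau)$, and the highest surviving bid has density $2\kappa_\tau\lambda_\tau(t)$. In the mixture, surviving bids therefore have density
$$1+\int_t^1\kappa_\tau^{P+1}\,d\tau=m(t).$$
Using $1+\int_t^1\kappa_\tau^{P+2}\,d\tau=\kappa_t^{P+1}$, the highest surviving bid has density
$$\lambda_1(t)+\int_t^1\lambda_\tau(t)\,\kappa_\tau^{P+1}\,d\tau=(P+t)\kappa_t^{P+1}-Pm(t)=1.$$

Thus the event that someone survives has mass $1-\ell$. Almost every nonempty set contains a survivor with probability greater than $s(1)=1-\ell$. So the nonempty sets have total mass below 1, and we give the remaining mass to the empty set. Then (S3) holds and $G(t)=t$ on $[\ell,1]$.

The value is the expected reward minus the expected sum of surviving bids, which is the stated integral. Finally, $\kappa_\tau^{P+1}\le e^{1/P}e^{1-\tau}$, so $m(t)\le e^{1/P}e^{1-t}$. Since $e^{1/P}\le1+2/P$,
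$$\omega_P\ge1-\frac1{P+1}-(e-2)e^{1/P}\ge3-e-\frac3P.\qquad∎$$

### 4.4. Arbitrary penalties

**Proposition 4.5.** *For every $P>0$, there is a scheme with floor $1/4$ and value at least $P/(144(P+4))$.*

*Proof.* Put $k=1+\lceil4/P\rceil$, $\delta=1/(k-1)$ and $u=2^{-\delta}\in[\frac12,1)$. The number $\lambda=\lambda_{1/2}(\frac14)=1-\kappa_{1/2}/4$ lies in $(\frac12,\frac34)$. Hence $\gamma=(4\lambda^{1+\delta}-1)/3$ lies in $[0,1)$.

Mix the block $(k,1)$, the block $(k,\frac12)$ and the empty set in proportions $1:b:c$, where
$$b=\frac{(1-u)(2-u)}3,\qquad c=\frac{1-u^2}3-b\gamma.$$
We have $c>(1-u)(2u-1)/3\ge0$, which gives (S3).

By (7), the function $D(t)=(1+b+c)(G(t)-t)$ equals
$$t^{1+\delta}-t+b\big(\min(1,\lambda_{1/2}(t))^{1+\delta}-t\big)+c(1-t).$$
It is convex on $[\frac14,\frac12]$ and on $[\frac12,1]$. Substitution gives $D(\frac14)=D(1)=0$ and $D(\frac12)=-b\gamma/2\le0$. This proves (S2).

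Since $k(1-\lambda^\delta)\ge1-\lambda$, the members of block $(k,\frac12)$ together earn at least
$$k(1-\lambda^\delta)\Big(1+\frac1{4P}\Big)v(\tfrac12)\ge(1-\lambda)\,\frac{P+1/4}{2P+1}\ge\frac1{16}.$$
Also $b\ge(1-u)/3\ge\delta/6$ and $b+c\le1-u\le\frac12$. The value is therefore at least $\delta/144$, and $\delta\ge P/(P+4)$. ∎

The logarithm in Theorem 3.1 comes from repeating this gain at many scales.

**Proposition 4.6.** *Let $X$ be a scheme for $P$ with floor $\ell$ and value $\omega$. Let $X'$ be an independent scheme for $P/\ell$ with floor $\ell'$ and value $\omega'$. Then $X\cup\ell X'$ is a scheme for $P$ with floor $\ell\ell'$ and value $\omega+\ell\omega'$.*

*Proof.* The bid $\ell y$ under penalty $P$ has the same risk as $y$ under penalty $P/\ell$. Let $G$ and $\widehat G$ be the outsider's beliefs for $X$ and $X'$. The outsider's new belief is $G(t)$ for $t\ge\ell$ and $\ell\,\widehat G(t/\ell)$ on $[\ell\ell',\ell]$. This gives (S2), and (S3) follows from independence.

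For a member of $X$, nothing changes above $\ell$. On $[\ell\ell',\ell]$, the belief is $G_x(\ell)\widehat G(t/\ell)$, which is at most $L_{v_x}(t)$ by (6).

For a member of $\ell X'$, a bid $t\in[\ell\ell',\ell]$ pays $\ell$ times what $t/\ell$ pays in $X'$. A bid above $\ell$ pays at most 0, by (S2) for $X$. This gives (S1) and the value. ∎

*Proof of Theorem 3.1.* The upper bounds follow from Theorem 3.2. For the lower bounds, Theorem 4.2 reduces the task to finding schemes.

For $P\ge1$, Proposition 4.4 gives the value $3-e-3/P$, and Proposition 4.5 gives at least $1/720\ge\Phi(P)/900$.

For $P<1$, let $d=1+\lfloor\log_4(1/P)\rfloor$. Use Proposition 4.6 to combine the schemes of Proposition 4.5 for the penalties $P,4P,\dots,4^{d-1}P$, all of which are at most 1. The value is at least
$$\sum_{j=0}^{d-1}4^{-j}\,\frac{4^jP}{720}=\frac{dP}{720}.$$
Since $\ln(1+2/P)\le\ln3+\ln(1/P)\le d\ln12$ and $360\ln12<900$, this exceeds $\Phi(P)/900$. ∎

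**Remark.** The integrals in Proposition 4.4 give $\omega_1>0.025$, $\omega_2>0.067$ and $\omega_6>0.16$. Combining these three schemes shows that $E^*(n,1)\ge\omega_1+\omega_2/2+\omega_6/6>0.08$ for all large $n$. Nash efficiency at $P=1$ is at most $n(n-1)^{1-n}$.

### 4.5. Related works on contests and correlation

Without a penalty, the CfR game is a silent contest of marksmanship. Nash equilibria of such contests were studied by Henig and O'Neill (1992), Presman and Sonin (2006), and Alpern and Howard (2019).

The closest work on correlation is Pavlov (2023). In complete-information all-pay auctions without a reserve price, he shows that correlated equilibria are payoff equivalent to Nash equilibrium with two bidders, but can give higher payoffs with three or more symmetric bidders. The idea that a mediator can create rents by activating only a few contestants should be credited to that work. Rents from uncertainty about the presence of a rival are older, and appear in Burdett and Judd (1983). We add matching bounds and the treatment of failures. We know of no earlier determination of the constant $3-e$, even for the all-pay auction.

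Another group of papers bounds auction outcomes by integrating selected incentive constraints. Feldman et al. (2016) do this for coarse equilibria of first-price auctions, and Bergemann et al. (2017) use deviations in a single direction. The proof of (3) follows this general approach.

Finally, Ashlagi et al. (2008) define the mediation value as the ratio of the best correlated welfare to the best Nash welfare. Rudov et al. (2026) show that, in generic finite games, correlation can improve on a Nash equilibrium in which at least three players randomize. For the CfR game with fixed $P$, our results show that the mediation value is at least $n^{(1-o(1))n}$.

## 5. Economic implications

### 5.1. Ties with the all-pay auction

Setting $s\equiv1$, the formal limit $P\to\infty$, gives the complete-information all-pay auction for a prize worth 1 to every bidder.

**Proposition 5.1.** *In this auction with $n\ge3$ bidders and no reserve price, the supremum $A_n$ of the bidders' total payoff over correlated equilibria satisfies*
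$$\frac{3n-4-(n-2)a_n}{n-2+a_n}\le A_n\le3-e+\frac{e-1}n,\qquad a_n=\Big(\frac{n-1}{n-2}\Big)^{n-1}.$$
*In particular, $A_n\to3-e$.*

*Proof.* The proofs of Lemma 2.1 and (3) apply with $s\equiv1$ and $L_v(t)=v+t$. They give the upper bound.

For the lower bound, put $f(t)=(n-1-t)^{n-2}$, and weight $\tau\in(0,1]$ by the measure $\nu$ with $2\nu([t,1])=f(t)$. Each of two randomly chosen candidates independently receives a bid with density 1 on $(0,\tau)$, and is otherwise told to bid 0. All other players are told to bid 0. Discard the outcome with no positive bid, and normalize.

Given $\tau$, a positive bidder earns $1-\tau$ at every bid in $(0,\tau]$ and cannot do better. This payoff is the bidder's probability of being alone. So the total payoff is the probability $A$ that exactly one bid is positive.

Before normalization, the highest bid has density $(1-t)f(t)-\int_t^1f$ on outcomes with one positive bid, and $tf(t)$ on outcomes with two. A player told to bid 0 weights these by $n-1$ and $n-2$. The weighted sum is the constant $(n-2)^{n-1}$. That player therefore faces a uniform highest bid and cannot gain.

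The mean numbers of positive bids and zero bids are in the ratio
$$\frac{2-A}{n-2+A}=\frac{\int_0^1f}{(n-2)^{n-1}}=\frac{a_n-1}{n-1}.$$
Solving for $A$ gives the lower bound. ∎

### 5.2. Penalties and advice

In any correlated equilibrium, the expected number of failures is $(1-E-\Pr[\text{all fail}])/P$, and the probability that all fail is at most $1/n$. For fixed $P$ and large $n$, Nash play therefore produces about $1/P$ failures. A mediator cannot reduce this asymptotically below $(e-2)/P$, and achieves nearly that reduction of 28% when $P$ is large.

In this model, penalties and advice thus complement each other. Advice saves little in a large market with a small fixed penalty, and a fixed penalty without advice leaves the players almost nothing. Our measure counts only the players' payoffs, so it does not describe the effect on their customers.

## 6. Conclusion

In the frictionless CfR game with independent failures and many players, correlation adds asymptotically no efficiency when the penalty vanishes. For every fixed penalty, it replaces a superexponentially small efficiency by a constant of order $P\ln(1+2/P)$. The sharp asymptotic ceiling over all fixed penalties is $3-e$.

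We have not shown that $E^*(n,P)$ converges for a given finite $P$, nor found its exact asymptotic value there. The number of players needed in Theorem 4.2 depends on the scheme and may be very large. Frictions and correlated failures are not covered.

## Appendix A. Proof of Theorem 4.2

We add two groups of players below the floor. A fixed number of *guards* make very low bids unattractive to the members. All remaining players form a *reserve* below the guards.

Fix a scheme $X$ with floor $\ell$ and value $\omega$, and put $\pi=\Pr[X=\emptyset]$. Conditions (S2) and (S3) give $0<\pi<\ell$. Let $K\ge1$ be the largest size that $X$ takes with positive probability, and put
$$p=\mathbb E\big[G_X(\ell)\,\mathbf 1\{|X|=K\}\big]>0.$$
We will choose, in this order, a large integer $k\ge6$, a small $\eta>0$, a small $w_0>0$, and a large $n$.

### A.1. The guards

For $\eta\ge0$, put $\pi'=\pi+\eta$ and
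$$g(q)=\frac1{1+\eta}\Big(\frac{\pi'}3q^{k-2}+(\ell-\pi)q^{k-1}+\frac{2\pi'}3q^k\Big).$$
Define $v$ by $L_v(\ell)=g(1)=(\ell+\eta)/(1+\eta)$, and put $T=L_v^{-1}\circ g$. Then $T$ is strictly increasing on $[0,1]$ and $T(1)=\ell$. If $\eta>0$, then $v>0$. If $\eta=0$, then $v=0$ and $T=g$.

At $\eta=0$, the function $\rho\mapsto P\rho-\int_\rho^1T$ has positive derivative and changes sign on $(0,1)$. Its root $\rho$ extends continuously to small $\eta>0$, and $\ell_1=T(\rho)$ stays in $(0,\ell)$. Guards draw their bids independently from the distribution on $(\ell_1,\ell)$ given by Lemma 4.3. Each guard fails with probability $\rho$.

Define a finite measure $\mu$ on nonempty sets of bids as the sum of three parts:

1. the law of $X$ restricted to $X\ne\emptyset$, with $k$ independent guards added;
2. $k+1$ guards alone, with mass $b_+=\dfrac{2k\pi'}{3(k+1)}$;
3. $k-1$ guards alone, with mass $b_-=\dfrac{k\pi'}{3(k-1)}$.

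Write $|\mu|$ for its total mass. From now on, "member" refers only to a holder of a bid in $X$. Let
$$S(t)=\int(1-G_Y(t))\,d\mu(Y),\qquad Z=\frac{S(\ell_1)}{1-\ell_1}.$$
Thus $S(t)$ is the mass of the event that some bid above $t$ survives. On $[\ell,1]$ we have $S=1-G$. For $q\in[\rho,1]$,
$$S(T(q))=|\mu|-B(q),\qquad B(q)=(\ell-\pi)q^k+b_+q^{k+1}+b_-q^{k-1}.$$

**Proposition A.1.** *For $k$ large enough and then $\eta>0$ small enough,*
$$\rho<\frac\pi6\Big(\frac p2\Big)^K,\qquad|\mu|<Z<1,\qquad\ell q^k\le T(q)\ \text{ on }[\rho,1].$$

*Proof.* First take $\eta=0$. Since $T(q)\le q^{k-2}$, we have $\rho\le1/(P(k-1))$ and $\ell_1\le\rho^{k-2}$. This gives the first inequality for large $k$. Next,
$$|\mu|=1-\frac{\pi(k-3)}{3(k^2-1)},\qquad Z=\frac{|\mu|-B(\rho)}{1-\ell_1},\qquad0\le B(\rho)\le2\rho\ell_1.$$
For large $k$ we have $\ell_1<1-|\mu|$, so $Z<1$. We also have $2\rho<|\mu|$, so $Z>|\mu|$.

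Fix such a $k$. These strict inequalities persist for small $\eta>0$. At $\eta=0$, the derivative of $T(q)/q^k$ is at most $-2\pi/3$ on $(0,1]$, so for small $\eta$ it remains negative on $[\rho,1]$. Since $T(1)=\ell$, the last inequality follows. ∎

We now fix $k$ and $\eta$. For $z\ge1$, define
$$\Pi(z)=\int\prod_{y\in Y}\big(z\,r(y)\big)\,d\mu(Y).$$
Let $\Pi_x(z)$ be the conditional expectation of the same product over $Y\setminus\{x\}$, for a member who receives $x$.

**Proposition A.2.** *The measure $\mu$ has the following properties.*

*(a) The belief of a member is at most $L_{v_x}$ on $[\ell_1,\infty)$, and that of a guard is at most $L_v$ there. Equality holds at the player's own bid.*

*(b) There is $\sigma>0$ such that $S(t)-Z(1-t)\ge\sigma(t-\ell_1)$ on $[\ell_1,\ell]$.*

*(c) $\Pi_x(z)\le\frac12\Pi(z)$ for every member and every $z\ge1$.*

*Proof.* (a) A member's belief is unchanged on $[\ell,\infty)$. At $t=T(q)$, it equals $G_x(\ell)q^k\le L_{v_x}(\ell)\,t/\ell$, and (6) applies.

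A guard weights the three parts of $\mu$ by their numbers of guards, that is, in proportions $1-\pi:\frac23\pi':\frac13\pi'$. So the guard's belief at $t=T(q)$ is $g(q)=L_v(t)$. For $t\ge\ell$, it is
$$\frac{G(t)+\eta}{1+\eta}\le\frac{t+\eta}{1+\eta}\le L_v(t),$$
because the last two lines agree at $\ell$ and $L_v$ is steeper.

(b) Write $g(q)=q^{k-2}Q(q)$, where $Q$ is quadratic. On $(0,1]$,
$$(\ln g)''\le-(k-2)+Q''/Q\le-(k-2)+4\le0.$$
So $g/g'$ is nondecreasing. Since $B'=k(1+\eta)g$, the derivative of $S$ at $T(q)$ is a negative constant times $g(q)/g'(q)$. Hence $S(t)-Z(1-t)$ is concave on $[\ell_1,\ell]$. It vanishes at $\ell_1$ and equals $(1-Z)(1-\ell)>0$ at $\ell$, which proves (b).

(c) We have
$$\Pi_x(z)\le z^{K-1}(\rho z)^k,\qquad\Pi(z)\ge pz^K(\rho z)^k+\frac\pi3(\rho z)^{k-1}.$$
The second bound divided by the first is $pz+\pi/(3\rho z^K)$. If $z\ge2/p$, the first term is at least 2. Otherwise the second term is at least 2, by Proposition A.1. ∎

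### A.2. The reserve

Every set drawn from $\mu$ has at most $M=K+k$ elements. Choose $w_0\in(0,\ell_1)$ such that
$$\big(1-r(w_0)/r(\ell_1)\big)^M\ge\tfrac34.$$
Let $w\in[0,w_0]$ be a parameter, which will be the payoff of a reserve player, and put $\theta=P/(P+w)$.

We give each actual bid $\hat t$ the *label* $t=L_w(\hat t)=w+\hat t/\theta$. Labels range over $[w,\infty)$, and $P+\hat t=\theta(P+t)$. So label $t$ survives with probability $s(t)/\theta$. Against a belief $F$, expressed in labels, it pays at most
$$w+\theta^{-1}s(t)\,(F(t)-t), \tag{8}$$
with equality in the absence of ties. This is an increasing affine function of the payoff in Section 2.2. It therefore suffices to check the criterion (2) in labels.

The mediator proceeds as follows.

1. Draw a set $Y$ of labels from the measure $\mu+c\,\delta_\emptyset$, normalized to mass 1.
2. Keep each element independently with probability $\theta$. Hand the $J$ kept labels to distinct players chosen uniformly at random.
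3. Give the other $n-J$ players independent labels from a common atomless distribution on $(w,\ell_1)$.

An element $y$ is kept and survives with probability $s(y)$. So on $[\ell_1,\infty)$, members and guards have exactly the beliefs of Proposition A.2(a). We still have to choose $c$, $w$ and the reserve distribution.

**Choice of $c$.** A reserve player weights each outcome by $1-J/n$. Define
$$\tilde S(t)=\int\mathbb E\Big[\Big(1-\frac Jn\Big)\mathbf 1\{\text{a kept label above }t\text{ survives}\}\Big]d\mu,$$
$$\tilde Z=\frac{\tilde S(\ell_1)}{1-\ell_1},\qquad c=\tilde Z-\int\mathbb E\Big[1-\frac Jn\Big]d\mu.$$
We have $(1-M/n)Z\le\tilde Z\le Z$. For large $n$, uniformly in $w$, Proposition A.1 then gives
$$c\ge\tilde Z-|\mu|>0,\qquad|\mu|+c\le Z+M/n<1. \tag{9}$$

A reserve player's belief at $t\ge\ell_1$ is $1-\tilde S(t)/\tilde Z$, which equals $\ell_1$ at $t=\ell_1$. We claim that for large $n$, uniformly in $w$,
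$$1-\tilde S(t)/\tilde Z\le t\qquad(t\ge\ell_1). \tag{10}$$
This is trivial for $t>1$. On $[\ell,1]$, it follows from
$$\tilde S(t)\ge(1-M/n)(1-t)\ge Z(1-t)\ge\tilde Z(1-t).$$
On $[\ell_1,\ell]$, note that $R=S-\tilde S$ is nonincreasing and at most $M/n$. By Proposition A.2(b),
$$\tilde S(t)-\tilde Z(1-t)\ge\sigma(t-\ell_1)-R(t)+R(\ell_1)\frac{1-t}{1-\ell_1}\ge\Big(\sigma-\frac M{n(1-\ell_1)}\Big)(t-\ell_1).$$
The right side is nonnegative for large $n$, which proves (10).

**Choice of $w$ and of the reserve distribution.** Suppose that each reserve player survives above a given label $t\le\ell_1$ with probability $1-q$. A reserve player's belief at that label is then
$$H(q)=\frac1{\tilde Z}\Big(c\,q^{n-1}+\int\mathbb E\Big[\Big(1-\frac Jn\Big)q^{n-1-J}\,\mathbf 1\{\text{all kept labels fail}\}\Big]d\mu\Big).$$
This polynomial has nonnegative coefficients, which are continuous in $w$ and sum to $\ell_1$. For $n>M+1$, it is strictly increasing on $[0,1]$, and
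$$\ell_1q^{n-1}\le H(q)\le\ell_1q^{n-1-M}. \tag{11}$$

Reserve players are indifferent if the label corresponding to $q$ is $H(q)$, that is, if the actual bid is $\theta(H(q)-w)$. Define $q_0$ by $H(q_0)=w$. Lemma 4.3 provides such a probability distribution when
$$Pq_0=\int_{q_0}^1\theta\,(H(q)-w)\,dq. \tag{12}$$

Both sides of (12) are continuous in $w$. At $w=0$, the left side is zero and the right side is positive. At $w=w_0$, (11) shows that $q_0\to1$ as $n\to\infty$, so the left side tends to $P$ and the right side to 0. For every large $n$, we can therefore fix a solution $w\in(0,w_0)$.

### A.3. Incentives and efficiency

The recommendations are almost surely distinct, and each one reveals whether its recipient is a member, a guard or a reserve player.

**Reserve players.** Their belief equals $t$ on $[w,\ell_1]$ and is at most $t$ above $\ell_1$, by (10). So they have no profitable deviation.

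For the other players, Proposition A.2(a) leaves only the labels $t=H(q)\in[w,\ell_1]$ to check.

**Guards.** A guard faces at least $n-M$ reserve players. Put $\varepsilon=(M-1)/(n-1)$. By (11) and the weighted AM–GM inequality, the guard's belief at $t$ is at most
$$L_v(\ell_1)\,q^{n-M}\le L_v(\ell_1)\Big(\frac t{\ell_1}\Big)^{1-\varepsilon}\le L_v(\ell_1)\Big(\varepsilon+(1-\varepsilon)\frac t{\ell_1}\Big).$$
The last expression is affine in $t$ and agrees with $L_v$ at $\ell_1$. At $t=0$ it equals $\varepsilon L_v(\ell_1)$, which is below $v=L_v(0)$ for large $n$, because $v>0$. So the belief is at most $L_v(t)$.

**Members.** Put $z=1/q$. A member's belief at $t$ is $q^{n-1}$ times the conditional expectation of $\prod_{y\in Y\setminus\{x\}}f_y$, where
$$f_y=1-\theta+(\theta-s(y))z=z\,r(y)-r(w)(z-1).$$
Here $1-\theta$ is the probability that $y$ is dropped. With probability $\theta-s(y)$ it is kept and fails, and its holder then replaces one reserve player, which accounts for the factor $z$. Since $y>\ell_1$,
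$$\Big(1-\frac{r(w_0)}{r(\ell_1)}\Big)z\,r(y)\le f_y\le z\,r(y).$$

The upper bound and Proposition A.2(c) show that the member's belief is at most $\frac12q^{n-1}\Pi(z)$. The lower bound, together with $\tilde Z<1$ and the choice of $w_0$, gives for $n\ge3M$
$$t=H(q)\ge\Big(1-\frac Mn\Big)q^{n-1}\int\prod_{y\in Y}f_y\,d\mu\ge\frac23\cdot\frac34\,q^{n-1}\Pi(z)=\frac12q^{n-1}\Pi(z).$$
So the belief is at most $t\le L_{v_x}(t)$.

The mediator's distribution is therefore an exact correlated equilibrium. By (8), every expected payoff is nonnegative, and a member with label $x$ earns at least $v_x/\theta$. Each element of $X$ is kept with probability $\theta$. Hence, by (9),
$$E\ge\frac{\omega}{|\mu|+c}\ge\omega.\qquad∎$$
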